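# Certificates for the Diffusion-PINN Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diffusion-PINN Sampler learns the log-density of a noising process by minimizing a PDE residual at random collocation points, optionally together with a terminal regularizer. We determine when these training losses, with no further information on the network, guarantee accurate samples. In dimension $d\ge2$, some collocation distribution makes the $L^p$ residual such a certificate if and only if $p>d$. A Student distribution then works, and its tail exponent is optimal. If the terminal regularizer merely stays bounded, the threshold drops to exactly $p\ge1+d/2$, and neither heavy tails nor boundary data are needed. For the squared loss with Langevin collocation points, a bounded regularizer and residuals of quadratic growth, the worst-case total variation error at loss $\varepsilon$ is of exact order $1/\log(1/\varepsilon)$ in every dimension.

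## 1 Introduction

Diffusion-based samplers draw from an unnormalized density by reversing a noising process. The Diffusion-PINN Sampler (DPS) of Shi et al. (2024) obtains the reverse drift by solving the log-density Fokker–Planck equation (FPE) with a physics-informed neural network (PINN). Its collocation points come from a short run of Langevin Monte Carlo (LMC), followed by the forward process. Its objective also contains a regularizer that compares the learned terminal score with the Gaussian score.

The convergence theorem of Shi et al. assumes that the network equals the exact solution on the boundary of a domain. Its constants are exponential in bounds on the derivatives of the network. The boundary assumption cannot be checked, since the exact solution is unknown. The regularizer can be checked, but it appears only in their experiments and plays no part in their theory.

In this paper, we ask *whether the collocation points can be chosen so that a small loss by itself guarantees good samples, and whether the regularizer changes the answer.* We settle both questions for every exponent $p$ of the loss. Without the regularizer, a residual in a thin, distant tube can divert the whole sampler. Ruling this out with a probability distribution requires $p>d$ (Theorem 1). The regularizer detects any such diversion, and so replaces the missing boundary condition (Theorem 2). With LMC collocation points, it does so only at a logarithmic rate (Theorem 3). For the usual squared loss, the outcome is as follows.

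| Does some collocation distribution certify DPS? | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Squared residual alone | yes | no | no |
| Squared residual and regularizer | yes | yes | no |

## 2 Related Works

The log-density FPE was used for generative models by Lai et al. (2023) and Deveney et al. (2023), and for sampling by Berner et al. (2022) and Sun et al. (2024). Albergo and Vanden-Eijnden (2024) bound the KL error of a related sampler by a PINN loss, evaluated under the sampler's own law and involving the exact free energy. Kim et al. (2025) prove interior bounds without boundary data for stationary Hamilton–Jacobi–Bellman (HJB) equations, given a priori bounds on the network. Their condition $p>d$ comes from a Sobolev embedding and is unrelated to ours.

The closest work is Wang et al. (2022), who first showed that the exponent of a PINN loss for HJB equations must grow with the dimension. They prove instability in Sobolev norms for $p\le d/4$, and stability for sufficiently large $p$ of order $d$. Their residual is integrated against Lebesgue measure on the whole space, where the distant obstruction studied here does not arise. In contrast, we treat all collocation distributions, measure the error of the samples, and obtain matching thresholds.

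Several ingredients are classical. Uniqueness of positive solutions without growth conditions goes back to Widder (1944); see Ishige and Murata (2001) for unbounded coefficients. The number $1+d/2$ is the critical exponent for parabolic potentials (Aronson, 1968). The comparison of Schrödinger and Gaussian kernels through bridges is developed in Zhang (2003) and Bogdan et al. (2008, 2017), and Lemma 4 is an endpoint variant of it. The proof of Theorem 2 uses a smoothed form of the last-exit decomposition (Chung, 1973).

## 3 Background

**Notations.** We write $B(y,\rho)$ for an open ball, $B_\rho=B(0,\rho)$, and $\gamma=\mathcal N(0,I_d)$. Measures are identified with their densities, and total variation (TV) takes values in $[0,1]$. The horizon $T>0$ is fixed. Positive constants $C,c$ may depend on $d,T,\pi,p,\nu$, but never on the trial function or on the radius $D$.

**Forward process.** Let $\pi_t$ be the law of $X_t$, where
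$$dX_t=-\tfrac12X_t\,dt+d\mathbf B_t,\qquad X_0\sim\pi .$$
This Ornstein–Uhlenbeck (OU) process has transition density $k_t(x,y)=\mathcal N(y;\alpha_tx,\sigma_t^2I_d)$, with $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. The posterior of $X_0$ is $\pi_{0|t}(y|x)=\pi(y)k_t(y,x)/\pi_t(x)$. Throughout, we make the smoothness assumption of Shi et al.

**Assumption 1.** The density $\pi$ is positive, and $\log\pi\in C^2(\mathbb R^d)$ has bounded Hessian.

**Diffusion-PINN Sampler.** A function $u\in C^{2,1}(\mathbb R^d\times[0,T])$ defines the reverse process
$$dY_s=\big(\tfrac12Y_s+\nabla u(Y_s,T-s)\big)ds+d\mathbf B_s,\qquad 0\le s\le T. \tag{1}$$
We call $u$ a *trial function* if $u(\cdot,0)=\log\pi$ and (1) does not explode from any starting point. Adding a constant to $u$ changes nothing below, so normalizing $\pi$ is harmless.

Let $\widehat\pi_u$ be the law of $Y_T$ when $Y_0\sim\gamma$. The exact solution is $u^*(x,t)=\log\pi_t(x)$, and we set
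$$\widehat\pi_*=\widehat\pi_{u^*},\qquad \operatorname{Err}(u)=\operatorname{TV}(\widehat\pi_u,\widehat\pi_*).$$
This differs from $\operatorname{TV}(\widehat\pi_u,\pi)$ by at most the initialization error $\operatorname{TV}(\pi_T,\gamma)$.

**Training objective.** The residual of the log-density FPE is
$$r=\partial_tu-\tfrac12\Delta u-\tfrac12|\nabla u|^2-\tfrac12x\cdot\nabla u-\tfrac d2 .$$
The two training losses are
$$L_{p,\nu}(u)=\int|r|^p\,d\nu,\qquad \ell_{\rm reg}(u)=\int|\nabla u(x,T)+x|^2\,\gamma(dx).$$
Here $1\le p<\infty$, and $\nu$ is a Borel measure on $\mathbb R^d\times[0,T]$ with $\int e^{-|x|^2}d\nu<\infty$. We call $\nu$ a *collocation distribution* if it is a probability measure. Infinite measures describe losses with additional spatial weights.

**Definition 1.** The loss $L_{p,\nu}$ *certifies* DPS if $L_{p,\nu}(u_n)\to0$ implies $\operatorname{Err}(u_n)\to0$ for every sequence of trial functions. It *certifies DPS with the regularizer* if this holds for every sequence with $\sup_n\ell_{\rm reg}(u_n)<\infty$.

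We ask only that the regularizer be bounded, because $\ell_{\rm reg}(u^*)>0$ unless $\pi=\gamma$.

## 4 Failure of the PINN Loss

The function $e^u$ solves the FPE with the additional source $re^u$. A positive residual therefore creates mass, and the reverse process travels to the place where that mass was created. There are two cheap ways to do this. Both are proved in Appendix A.2.

### 4.1 Distant Sources

**Proposition 1.** *There is $H_0>0$ such that the following holds for all large $D$. For every $y$ with $|y|=D$ and every $\phi\in(0,1-1/D]$, some trial function satisfies*
$$0\le r(x,t)\le H_0D^2\,\mathbf 1\{|x-y|<1/D\},$$
$$\operatorname{Err}(u)\ge\phi-Ce^{-cD^2},\qquad \ell_{\rm reg}(u)\le\ell_{\rm reg}(u^*)+CD^2\phi+Ce^{-cD^2}.$$

The residual has height of order $D^2$ on a set of volume of order $D^{-d}$. This is the origin of the exponent $2p-d$ below.

### 4.2 Concentrated Sources

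**Proposition 2.** *If $p<1+d/2$, then for every $\nu$ there are trial functions with*
$$L_{p,\nu}(u_n)\to0,\qquad \ell_{\rm reg}(u_n)\to0,\qquad \operatorname{Err}(u_n)\to1 .$$

## 5 Theoretical Guarantees

We now show that these two obstructions determine the thresholds.

### 5.1 Certification by the Residual Alone

The following theorem is proved in Appendix A.3.

**Theorem 1.**

1. *Suppose that $p\ge1+d/2$ and $d\nu\ge c_0(1+|x|)^{d-2p}dx\,dt$ for some $c_0>0$. Then every trial function with $L_{p,\nu}(u)\le c$ satisfies*
$$2\operatorname{Err}(u)^2\le\operatorname{KL}(\widehat\pi_*\|\widehat\pi_u)\le C\,L_{p,\nu}(u)^{2/p}.$$
2. *Suppose that $p<1+d/2$, or that*
$$\liminf_{|y|\to\infty}|y|^{2p-d}\,\nu\big(B(y,1)\times[0,T]\big)=0. \tag{2}$$
*Then there are trial functions with $L_{p,\nu}(u_n)\to0$ and $\operatorname{Err}(u_n)\to1$.*
3. *There is a collocation distribution for which $L_{p,\nu}$ certifies DPS if and only if $p>d$ and $p\ge3/2$. In that case one may take $t$ uniform and, independently, $x$ multivariate Student with $2(p-d)$ degrees of freedom.*

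**Remark 1.** Shi et al. compare uniform collocation on a bounded domain with LMC collocation. Both satisfy (2). Hence neither makes the residual alone a certificate, for any $p$ or $d$.

### 5.2 Certification with the Terminal Regularizer

The next result assumes nothing about the residual outside a ball, or about the values of $u$ on its boundary. The proof is in Appendix A.4.

**Theorem 2.** *Let $D\ge1$, and let $u$ be a trial function with $\|r\|_{L^{1+d/2}(B_{3D}\times[0,T])}\le D^{-4}$. Then*
$$\operatorname{Err}(u)\le C\,\frac{1+\ell_{\rm reg}(u)}{D^2}.$$

**Corollary 1.** *Let $\nu$ have a density that is bounded away from zero on bounded sets. Then $L_{p,\nu}$ certifies DPS with the regularizer if and only if $p\ge1+d/2$.*

**Remark 2.** To send a particle from $x$ to distance $D$, the function $u(\cdot,T)$ needs a slope of order $D$ near $x$. The regularizer allows this only on a set of Gaussian measure $O(\ell_{\rm reg}/D^2)$. Proposition 1 with $|y|=4D$ shows that the order $D^{-2}$ is sharp. The proof uses the sampler only until it leaves $B_{3D}$. It therefore also applies when the score is set to zero outside a domain containing this ball, as in Shi et al.

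### 5.3 Exact Rate for LMC Collocation Points

**Assumption 2.** The collocation distribution has a density that is at least $e^{-C(1+|x|^2)}$, and $\int e^{c|x|^2}d\nu<\infty$.

This holds for the collocation points of DPS when LMC is run for a fixed positive number of steps from a Gaussian or deterministic start. Indeed, each step applies a Lipschitz map and adds Gaussian noise. At each time $t$, the collocation point is thus a sub-Gaussian vector plus independent Gaussian noise whose variance is bounded above and below.

Define the worst-case error of the squared loss by
$$\omega_{K,H}(\varepsilon)=\sup\big\{\operatorname{Err}(u):\ L_{2,\nu}(u)\le\varepsilon,\ \ \ell_{\rm reg}(u)\le K,\ \ |r|\le H(1+|x|^2)\big\}.$$
The last condition excludes concentrated sources. The DPS parameterization $u=(1-t/T)\log\pi+(t/T)\mathrm{NN}$ satisfies it for some $H$ whenever $\mathrm{NN}$ has bounded first and second derivatives. The following theorem is proved in Appendix A.5.

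**Theorem 3.** *Suppose that Assumption 2 holds. Fix $\ell_{\rm reg}(u^*)<K<\infty$ and $2H_0\le H<\infty$. In every dimension, for all small $\varepsilon$,*
$$\frac{c}{\log(1/\varepsilon)}\le\omega_{K,H}(\varepsilon)\le\frac{C}{\log(1/\varepsilon)},$$
*where the constants also depend on $K$ and $H$. For $d\le2$, the same holds with $H=\infty$. Without the regularizer, $\omega_{\infty,H}(\varepsilon)=1$ for every $\varepsilon>0$.*

**Remark 3.** If a fixed fraction of the collocation points is drawn from any Student distribution, the same proof gives $\omega_{K,H}(\varepsilon)\le C\varepsilon^{c}$.

## 6 Conclusion

We determined the exponents for which the training losses of DPS can certify its samples. The residual alone must be sampled with polynomial tails, even for a Gaussian target, and this is possible only when $p>d$. The terminal regularizer removes the tail requirement and the need for boundary data. The tails of the collocation distribution then govern the rate. Limitations are discussed in Appendix B.

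## References

- M. S. Albergo and E. Vanden-Eijnden (2024). NETS: A non-equilibrium transport sampler. arXiv:2410.02711.
- D. G. Aronson (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.
- J. Berner, L. Richter and K. Ullrich (2022). An optimal control perspective on diffusion-based generative modeling. arXiv:2211.01364.
- K. Bogdan, J. Dziubański and K. Szczypkowski (2017). Sharp Gaussian estimates for heat kernels of Schrödinger operators. arXiv:1706.06172.
- K. Bogdan, W. Hansen and T. Jakubowski (2008). Time-dependent Schrödinger perturbations of transition densities. arXiv:0806.3549.
- K. L. Chung (1973). Probabilistic approach in potential theory to the equilibrium problem. *Ann. Inst. Fourier* 23.
- T. Deveney, J. Stanczuk, L. M. Kreusser, C. Budd and C.-B. Schönlieb (2023). Closing the ODE-SDE gap in score-based diffusion models through the Fokker–Planck equation. arXiv:2311.15996.
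- K. Ishige and M. Murata (2001). Uniqueness of nonnegative solutions of the Cauchy problem for parabolic equations on manifolds or domains. *Ann. Scuola Norm. Sup. Pisa* 30.
- Y. Kim, M. Kim, Y. Kim and N. Cho (2025). Physics-informed policy iteration for high-dimensional Hamilton–Jacobi–Bellman equations: interior error bounds without boundary data. arXiv:2508.01718.
- C.-H. Lai et al. (2023). FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML*.
- E. H. Lieb and M. Loss (2001). *Analysis*, 2nd edition. AMS.
- Z. Shi, L. Yu, T. Xie and C. Zhang (2024). Diffusion-PINN Sampler. arXiv:2410.15336.
- J. Sun et al. (2024). Dynamical measure transport and neural PDE solvers for sampling. arXiv:2407.07873.
- C. Wang, S. Li, D. He and L. Wang (2022). Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? arXiv:2206.02016.
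- D. V. Widder (1944). Positive temperatures on an infinite rod. *Trans. Amer. Math. Soc.* 55.
- Q. S. Zhang (2003). A sharp comparison result concerning Schrödinger heat kernels. *Bull. London Math. Soc.* 35.

## Appendix A: Proofs

### A.1 Preliminaries

For a probability measure $m$, let $m_t$ be the law at time $t$ of the OU process started from $m$.

**Lemma 1.**

*(a) For $t\in[0,T]$, we have $e^{-C(1+|x|^2)}\le\pi_t(x)\le C$ and $|\nabla\log\pi_t(x)|\le C(1+|x|)$. Moreover, $u^*$ is a trial function.*

*(b) If $m(B_\rho)\ge\frac12$, the same bounds hold for $m_t$ when $t\in[T/2,T]$, with $C$ depending on $\rho$.*

*(c) The mixture $\int\pi_{0|T}(\cdot|x)\gamma(dx)$ has a bounded density and integrates $e^{c|y|^2}$.*

*(d) There is $\kappa>0$ such that $\pi_{0|t}(B_{\kappa|z|}\,|\,z)\le Ce^{-c|z|^2}$ for all $z$ and all $t\in(0,T]$.*

*Proof.* A probability density $f$ whose logarithm has bounded Hessian is bounded. To see this, integrate $f(y+z)\ge f(y)e^{z\cdot\nabla\log f(y)-C|z|^2}$ in $z$. This applies to $\pi$ and, uniformly in $x$, to $\pi_{0|T}(\cdot|x)$. Taylor's formula also gives $\pi(x)\ge e^{-C(1+|x|^2)}$.

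(a) Write $X_t=\alpha_tX_0+\sigma_t\xi$ with $\xi\sim\gamma$. Then
$$\pi_t(x)=\alpha_t^{-d}\,\mathbb E\,\pi\big((x-\sigma_t\xi)/\alpha_t\big).$$
This gives both bounds on $\pi_t$. Since $\nabla\pi$ and $\nabla^2\pi$ grow at most polynomially, this formula and the FPE also give $u^*\in C^{2,1}$ up to $t=0$.

Given $X_t=x$, the density of $\xi$ is at most $e^{C(1+|x|^2)}\gamma$. Hence
$$\mathbb E\big[e^{|\xi|^2/4}\,\big|\,X_t=x\big]\le e^{C(1+|x|^2)}. \tag{3}$$
By Jensen's inequality, $\mathbb E[|X_0|\mid X_t=x]\le C(1+|x|)$. Now use $\nabla\log\pi_t(x)=\alpha_t^{-1}\mathbb E[\nabla\log\pi(X_0)\mid X_t=x]$. Linear growth of the drift excludes explosion.

(b) The bounds on $m_t$ follow from the formula for $k_t$. When $X_0\sim m$, we have $\mathbb E[e^{|\xi|^2/2}\mid X_t=x]\le C/m_t(x)$ and $\nabla\log m_t(x)=-\sigma_t^{-1}\mathbb E[\xi\mid X_t=x]$. Apply Jensen's inequality again.

(c) Boundedness was shown above. By Jensen's inequality, (3) remains true when both exponents are multiplied by $\theta\in(0,1)$. Take $\theta$ small, use $|X_0|^2\le C(|x|^2+|\xi|^2)$, and integrate against $\gamma$.

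(d) Let $\theta\in(0,1)$ and $|z|\ge4/\theta$. For $|y|\le\theta|z|/2$ and $y'\in B(\theta z,1)$,
$$|z-\alpha_ty|\ge(1-\tfrac12\alpha_t\theta)|z|,\qquad |z-\alpha_ty'|\le(1-\tfrac34\alpha_t\theta)|z|.$$
Thus $k_t(y,z)\le e^{-c\theta|z|^2}k_t(y',z)$. Also $\pi(B(\theta z,1))\ge ce^{-C\theta^2|z|^2}$, and these constants do not depend on $\theta$. The posterior mass of $B_{\theta|z|/2}$ is therefore at most $Ce^{(C\theta^2-c\theta)|z|^2}$. Fix $\theta$ small, and enlarge $C$ to cover bounded $z$. ∎

**Path measures.** For a trial function $u$, put $h=e^u/\gamma$. Put also $h^*=e^{u^*}/\gamma$ and $h_0=\pi/\gamma$. A direct calculation gives
$$\partial_th=\tfrac12\Delta h-\tfrac12x\cdot\nabla h+rh,\qquad \ell_{\rm reg}(u)=\int|\nabla\log h(x,T)|^2\gamma(dx). \tag{4}$$
The drift in (1) equals $-\frac12x+\nabla\log h$. Let $W_x$, $Q_x$ and $P_x$ be the laws of the OU process, of (1), and of (1) with $u=u^*$, each started at $x$. Set
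$$P=\int P_x\,\gamma(dx),\qquad R_s=\int_0^sr(Y_{s'},T-s')\,ds',\qquad Z(x)=\frac{h(x,T)}{h^*(x,T)}.$$

**Lemma 2.** *On paths up to time $s\le T$,*
$$\frac{dQ_x}{dW_x}=M_s:=\frac{h(Y_s,T-s)}{h(x,T)}\,e^{R_s}.$$
*In particular, $dQ_x/dP_x=e^{R_T}/Z(x)$ and $Z(x)=\mathbb E^{P_x}e^{R_T}$. Conversely, if $u\in C^{2,1}$ and $\mathbb E^{W_x}M_T=1$, then (1) does not explode from $x$.*

*Proof.* By (4) and Itô's formula, $M$ is the stochastic exponential of $\int\nabla\log h\cdot d\mathbf B$ under $W_x$. The drift in (1) is locally Lipschitz, so Girsanov's theorem identifies the law up to the exit time from any ball. Let the radius tend to infinity and use non-explosion. For the converse, $M_T\,dW_x$ is the law of a solution on all of $[0,T]$. ∎

Since $dP_x/dW_x=h_0(Y_T)/h^*(x,T)$, the measure $P_x$ is a mixture of OU bridges. Under $P_x$, the law of $Y_T$ given the path up to time $s$ is $\pi_{0|T-s}(\cdot|Y_s)$. In particular, the mixture in Lemma 1(c) is $\widehat\pi_*$.

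**Bridges.** Let $\mathbb E^\tau_{x,y}$ denote expectation for the OU bridge from $x$ to $y$ of duration $\tau\le T$. Its time reversal is the bridge from $y$ to $x$. Its mean and covariance at time $s$ are
$$\frac{\sinh\frac{\tau-s}2}{\sinh\frac\tau2}\,x+\frac{\sinh\frac s2}{\sinh\frac\tau2}\,y,\qquad \frac{\sigma_s^2\sigma_{\tau-s}^2}{\sigma_\tau^2}I_d. \tag{5}$$
The mean has norm at most $\max(|x|,|y|)$. The centered bridge has the law of $X_s-\frac{\sinh(s/2)}{\sinh(\tau/2)}X_\tau$ with $X_0=0$. Its supremum therefore has Gaussian tails, uniformly in $\tau$. With Lemma 1(c), this gives
$$P\Big(\sup_{s\le T}|Y_s|\ge\rho\Big)\le Ce^{-c\rho^2}. \tag{6}$$

### A.2 Proofs of Propositions 1 and 2

**Lemma 3.** *Let $u$ be a trial function with $r\ge0$. For Borel sets $E\subset\mathbb R^d$ and $\Sigma\subset\mathbb R^d\times(0,T]$, put*
$$\delta=\sup_{(z,t)\in\Sigma}\pi_{0|t}(E|z)+T\sup_{\Sigma^c}r .$$
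*Then $\operatorname{Err}(u)\ge\int(1-Z^{-1})\,d\gamma-\delta-\widehat\pi_*(E^c)$.*

*Proof.* We have $e^{R_T}=1+\int_0^Tr(Y_s,T-s)e^{R_s}ds$. Conditioning on the path up to time $s$ gives
$$\mathbb E^{P_x}\big[e^{R_T};\,Y_T\in E\big]\le1+\mathbb E^{P_x}\int_0^Tr(Y_s,T-s)\,e^{R_s}\,\pi_{0|T-s}(E|Y_s)\,ds .$$
Split the integral according to whether $(Y_s,T-s)\in\Sigma$. Since $R$ is nondecreasing, the right side is at most $1+\delta Z(x)$. Lemma 2 now gives $\widehat\pi_u(E)\le\int Z^{-1}d\gamma+\delta$. Subtract this from $\widehat\pi_*(E)$. ∎

*Proof of Proposition 1.* Choose a smooth $\psi$ with values in $[0,1]$, supported in $B(y,\frac1D)\times[\frac T8,\frac{3T}4]$ and equal to $1$ on $B(y,\frac1{2D})\times[\frac T4,\frac T2]$. For $\lambda\ge0$, define
$$h(x,t)=\mathbb E^{W_x}\Big[h_0(Y_t)\exp\Big(\lambda\int_0^t\psi(Y_s,t-s)\,ds\Big)\Big].$$
Then $h^*\le h\le e^{\lambda T}h^*$. Duhamel's formula reads
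$$h=h^*+g,\qquad g(x,t)=\lambda\int_0^t\!\!\int k_{t-t'}(x,z)\,(\psi h)(z,t')\,dz\,dt'. \tag{7}$$
By interior parabolic regularity, $g$ is smooth and $h$ solves (4) with $r=\lambda\psi$. Also $\mathbb E^{W_x}M_T=1$ by construction. Thus $u=\log(\gamma h)$ is a trial function.

*Choice of $\lambda$.* Let $|x|\le D$. Under $W_x$, the point $Y_{T/2}$ lies in $B(y,\frac1{4D})$ with probability at least $e^{-CD^2}$. Divide $[\frac T2,\frac{3T}4]$ into $\lceil D^2\rceil$ equal steps, and rescale space around $y$ by $D$ and time by $D^2$. Each step then has length in $[\frac T8,\frac T4]$, and the drift is at most $1$ on $B_{1/2}$. From any point of $B_{1/4}$, the rescaled path has probability at least $c$ of staying in $B_{1/2}$ for one step and ending it in $B_{1/4}$.

Consequently, with probability at least $e^{-CD^2}$, the original path stays in $B(y,\frac1{2D})$ throughout $[\frac T2,\frac{3T}4]$. By Lemma 1(a), $h^*(\cdot,T/4)\ge e^{-CD^2}$ on that ball, and $h^*(x,T)\le e^{CD^2}$. Hence
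$$Z(x)\ge e^{\lambda T/4-CD^2}\qquad(|x|\le D).$$
For a large constant $H_0$, the integral $\int(1-Z^{-1})d\gamma$ is therefore at least $1-1/D$ at $\lambda=H_0D^2$. It is continuous in $\lambda$ and vanishes at $\lambda=0$. Choose $\lambda\in(0,H_0D^2]$ at which it equals $\phi$.

*The error.* Apply Lemma 3 with $\Sigma=\operatorname{supp}\psi$ and $E=B_{\kappa(D-1)}$. By Lemma 1(c) and (d), $\delta+\widehat\pi_*(E^c)\le Ce^{-cD^2}$.

*The regularizer.* At $t=T$, only times with $T-t'\ge T/4$ contribute to (7). Hence $|\nabla\log g(x,T)|\le C(D+|x|)$. At time $T$,
$$\nabla\log h=Z^{-1}\nabla\log h^*+(1-Z^{-1})\nabla\log g. \tag{8}$$
By convexity, $|\nabla\log h|^2\le|\nabla\log h^*|^2+C(1-Z^{-1})(D+|x|)^2$. Integrate against $\gamma$, separately over $B_D$ and its complement. ∎

*Proof of Proposition 2.* Fix $\varepsilon>0$. In this proof, constants may depend on $\varepsilon$ and on the fixed choices below, but not on the parameters $\ell,w,t_0$.

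*Choice of sources.* Put $J(m,t)=\int|\nabla\log(m_t/\gamma)|^2d\gamma$. By Lemma 1(b) and dominated convergence, $J$ is jointly continuous in $m$, for weak convergence, and in $t\in[T/2,T]$. Also $J(\gamma,T)=0$. So there are a probability measure $m$ with finite support $F$, and $\eta\in(0,T/2)$, such that
$$J(m^w,T-t_0)<\varepsilon\qquad\text{for }|w|\le\eta,\ 0\le t_0\le\eta .$$
Here $m^w$ is the translate of $m$ by $w$.

Shrink $\eta$ so that $U=F+B_{3\eta}$ has $\widehat\pi_*(U)<\varepsilon$. Choose $t_*\in(0,\eta)$ so that
$$\pi_{0|t}(U^c|z)<\varepsilon\qquad\text{on }\Sigma:=(F+B_{2\eta})\times(0,2t_*].$$
This is possible because, uniformly in these $z$, we have $\pi_t(z)\ge c$ and $\sup_{y\notin U}k_t(y,z)\to0$ as $t\to0$.

*The trial function.* Choose an integer $j$ with $p(2+d/j)<d+2$. Let $\chi=\chi_0^{\,j}$, where $\chi_0$ is smooth and nondecreasing, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Then $\chi'\le C\chi^{1-1/j}$. For $w\in B_\eta$, $t_0\in(0,t_*)$ and $0<2\ell^2<t_*$, set
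$$e^{u(x,t)}=\pi_t(x)+A\,\chi\Big(\frac{t-t_0}{\ell^2}\Big)G(x,t),\qquad G(x,t)=(m^w)_{t-t_0}(x).$$
The second term is read as zero for $t\le t_0$. The gradient of $u$ grows at most linearly, so $u$ is a trial function.

By Lemma 1(a) and (b), $Z(x)\ge1+Ae^{-C(1+|x|^2)}$ with $C$ independent of $A$. We can therefore fix $A$ so that
$$\int Z^{-1}\big(1+|\nabla\log h^*(\cdot,T)|^2\big)\,d\gamma<\varepsilon .$$
Identity (8), with $g=AG/\gamma$, then gives $\ell_{\rm reg}(u)<2\varepsilon$.

*The loss.* Both $\pi_t$ and $G$ solve the FPE. The residual thus vanishes unless $\ell^2\le t-t_0\le2\ell^2$. On this time interval, for small $\ell$,
$$0\le r=\frac{\ell^{-2}A\chi'G}{\pi_t+A\chi G}\le C\ell^{-2}\Big(\frac G{\pi_t}\Big)^{1/j}\le C\ell^{-2-d/j}\exp\Big(-|x|^2-c\,\frac{\operatorname{dist}(x,F+w)^2}{\ell^2}\Big). \tag{9}$$
The middle inequality uses $\pi_t+A\chi G\ge\pi_t^{1/j}(A\chi G)^{1-1/j}$. The last uses Lemma 1(a) and $|x|^2\le C+2\operatorname{dist}(x,F+w)^2$.

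By (9) and Fubini's theorem, the average of $L_{p,\nu}(u)$ over $(w,t_0)\in B_\eta\times(0,t_*)$ is at most
$$C\ell^{\,d+2-p(2+d/j)}\int e^{-|x|^2}d\nu .$$
For small $\ell$, some $(w,t_0)$ therefore gives $L_{p,\nu}(u)<\varepsilon$. For small $\ell$, (9) also gives $T\sup_{\Sigma^c}r<\varepsilon$. Lemma 3 with $E=U^c$ yields $\operatorname{Err}(u)\ge1-4\varepsilon$. ∎

### A.3 Proof of Theorem 1

For $p\ge1+d/2$, put
$$a=\frac d{2p}<1,\qquad q=\frac1{1-a}=\frac{2p}{2p-d}\le p .$$
Let $V\ge0$ be bounded and measurable, with bounded support in $\mathbb R^d\times[0,T]$. Write $\|V\|_p$ for its space-time Lebesgue norm, and define
$$N_V(y)=\Big(\iint V(z,s)^p\,|z-y|^{-1/2}\,dz\,ds\Big)^{1/p}.$$
The function $N_V$ is continuous, because $|z|^{-1/2}$ is locally integrable. If a random vector $Y$ has density at most $C$, Fubini's theorem gives
$$\mathbb E\,N_V(Y)^p\le C\|V\|_p^p. \tag{10}$$

**Lemma 4.** *For all $x,y$ and $0<\tau\le T$,*
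$$\mathbb E^\tau_{x,y}\,e^{\int_0^\tau V(Y_s,s)ds}\le1+C(1+|x|+|y|)\big(N_V(x)+N_V(y)\big)e^{C\|V\|_p^q}. \tag{11}$$
*Moreover,*
$$\mathbb E^P e^{\int_0^TV(Y_s,s)ds}\le1+C\|V\|_p\,e^{C\|V\|_p^q}. \tag{12}$$

*Proof.* Use $e^{S+S'}\le\frac12(e^{2S}+e^{2S'})$ and time reversal, and replace $2V$ by $V$. It then suffices to prove (11) for the integral over $[0,\tau/2]$. All time norms below are taken on this interval. Put $\Lambda=1+|x|+|y|$, $\beta=1/(2p)$, and
$$n(s)=\|V(\cdot,s)\|_p,\qquad \tilde n(s)=\big\|V(\cdot,s)\,|\cdot-x|^{-\beta}\big\|_p,$$
$$f(s)=\mathbb E^\tau_{x,y}V(Y_s,s),\qquad F(s)=\mathbb E^\tau_{x,y}\Big[V(Y_s,s)\,e^{\int_0^sV(Y_{s'},s')ds'}\Big].$$
The expectation to be bounded equals $1+\|F\|_1$.

By (5), for $s'<s\le\tau/2$, the law of $Y_s$ given the path up to time $s'$ is Gaussian with variance comparable to $s-s'$. Its density has $L^{p/(p-1)}$ norm at most $C(s-s')^{-a}$. Expanding the exponential once and using Hölder's inequality gives
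$$F(s)\le f(s)+Cn(s)\int_0^s(s-s')^{-a}F(s')\,ds'. \tag{13}$$
Also by (5), the mean of $Y_s$ lies within $C\Lambda s/\tau$ of $x$, and its standard deviation is at most $C\sqrt{s/\tau}$. Hölder's inequality with the weight $|z-x|^\beta$ gives
$$f(s)\le C\Lambda\,\tilde n(s)\,s^{-a}(s/\tau)^{\beta/2}.$$

Define $b_1,b_2$ by $1/b_1=1-\beta/4$ and $1/b_2=a-\beta/4$. Since $a\ge\beta$, we have
$$1<b_1<b_2<\infty,\qquad \frac1{b_1}=\frac1q+\frac1{b_2},\qquad (a-\beta/2)\,b_2<1 .$$
Hölder's inequality in time and $q\le p$ yield
$$\|f\|_{b_1}\le C\Lambda\|\tilde n\|_q\,\tau^{-\beta/4}\le C\Lambda N_V(x)\,\tau^{-\beta/4}. \tag{14}$$

The Hardy–Littlewood–Sobolev inequality (Lieb and Loss, 2001, Theorem 4.3) states that convolution with $|s|^{-a}$ is bounded from $L^{b_1}(\mathbb R)$ to $L^{b_2}(\mathbb R)$ when $0<a<1$, $1<b_1<b_2<\infty$ and $1+1/b_2=a+1/b_1$. These conditions hold here. On any interval $I=[s_0,s_1]$, (13) therefore gives
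$$\|F\|_{L^{b_1}(I)}\le\|f\|_{b_1}+C_1\|n\|_{L^q(I)}\|F\|_{L^{b_1}(0,s_1)}.$$
Partition $[0,\tau/2]$ into at most $1+C\|V\|_p^q$ intervals on which $C_1\|n\|_{L^q(I)}\le\frac12$. Let $A_i$ be the $L^{b_1}$ norm of $F$ on the first $i$ intervals, which is finite because $V$ is bounded. Then $A_i\le2A_{i-1}+2\|f\|_{b_1}$. Consequently,
$$\|F\|_1\le\tau^{\beta/4}\|F\|_{b_1}\le C\tau^{\beta/4}\|f\|_{b_1}\,e^{C\|V\|_p^q}.$$
Together with (14), this proves (11).

Under $P$, both endpoints have bounded densities and moments of all orders. Integrating (11), and using Hölder's inequality and (10), proves (12). ∎

*Proof of Theorem 1.* **Part 1.** Put $\varepsilon=L_{p,\nu}(u)^{1/p}$. If $\varepsilon=0$, then $r=0$ and $Q_x=P_x$. Otherwise, the lower bound on $\nu$ gives
$$\|r\|_{L^p(B_j\times[0,T])}\le C\varepsilon j^{2-d/p}=C\varepsilon j^{2/q}\qquad(j\ge1).$$
Let $S=\int_0^T|r(Y_s,T-s)|\,ds$ and $\eta\in(0,1)$. On the event $j-1\le\sup_s|Y_s|<j$, apply the Cauchy–Schwarz inequality, (6), and (12) with $V(z,s)=2\eta\varepsilon^{-1}|r(z,T-s)|\mathbf 1_{B_j}(z)$. This gives
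$$\mathbb E^Pe^{\eta S/\varepsilon}\le\sum_{j\ge1}Ce^{-c(j-1)^2}\big(1+Cj^2e^{C\eta^qj^2}\big)^{1/2}.$$
Fix $\eta$ so small that the series converges, and suppose that $\varepsilon\le\eta$. Data processing, Lemma 2 and $\log Z\le Z-1$ give
$$\operatorname{KL}(\widehat\pi_*\|\widehat\pi_u)\le\mathbb E^P\big[\log Z(Y_0)-R_T\big]\le\mathbb E^P\big[e^{R_T}-1-R_T\big]\le\frac{\varepsilon^2}{\eta^2}\,\mathbb E^Pe^{\eta S/\varepsilon}\le C\varepsilon^2 .$$
The third inequality compares power series term by term. The bound on $\operatorname{Err}$ is Pinsker's inequality.

**Part 2.** For $p<1+d/2$, use Proposition 2. Now assume (2), and let $\bar\nu$ be the spatial marginal of $\nu$. For large $|y_0|$, Fubini's theorem gives
$$\int_{B(y_0,1/2)}\bar\nu\big(B(y,1/|y|)\big)\,dy\le C|y_0|^{-d}\,\bar\nu\big(B(y_0,1)\big).$$
So there are points $y_n$ with $D_n=|y_n|\to\infty$ and $D_n^{2p}\,\bar\nu(B(y_n,1/D_n))\to0$. Apply Proposition 1 with $\phi=1-1/D_n$.

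**Part 3.** If $\nu$ is a probability measure, then $y\mapsto\bar\nu(B(y,1))$ is integrable. For $p\le d$, the function $|y|^{d-2p}$ is not integrable at infinity, so (2) holds. By Part 2, certification thus requires $p>d$ and $p\ge1+d/2$. This pair of conditions is equivalent to $p>d$ and $p\ge3/2$.

Conversely, the Student density with $2(p-d)$ degrees of freedom is comparable to $(1+|x|)^{d-2p}$, so Part 1 applies. ∎

### A.4 Proof of Theorem 2

Since $\operatorname{Err}\le1$, we may assume that $D$ is large. Put
$$p=1+d/2,\qquad \Omega=B_{3D},\qquad V(z,s)=|r(z,T-s)|\,\mathbf 1_\Omega(z),\qquad v=\log h(\cdot,T).$$
Thus $\|V\|_p\le D^{-4}$. Let $\mathcal S$ be the event that the path stays in $\Omega$ on $[0,T]$. Call a point $y$ *regular* if $N_V(y)<D^{-2}$.

**Step 1: a sphere of regular points.** By Fubini's theorem,
$$\frac1D\int_D^{2D}\!\!\iint V(z,s)^p\,\big||z|-\rho\big|^{-1/2}dz\,ds\,d\rho\le C\|V\|_p^p .$$
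Since $|z-y|\ge\big||z|-|y|\big|$, there is $\rho\in(D,2D)$ such that $N_V\le CD^{-4}$ on the whole sphere $|y|=\rho$. The open set
$$O=\{y:\ D<|y|<2D,\ y\text{ regular}\}$$
contains this sphere. Every continuous path from $B_D$ to $\partial\Omega$ therefore spends positive time in $O$.

**Step 2: comparison of kernels.** Define
$$\tilde k_s(x,y)=k_s(x,y)\,\mathbb E^s_{x,y}\big[e^{R_s};\ \text{the bridge stays in }\Omega\big].$$
Let $x,y\in B_{2D}$ be regular. The bridge leaves $\Omega$ with probability at most $Ce^{-cD^2}$, and (11) gives $\mathbb E^s_{x,y}\big(e^{\int_0^sV}-1\big)\le C/D$. When the bridge stays in $\Omega$, we have $|e^{R_s}-1|\le e^{\int_0^sV}-1$. Therefore
$$\tfrac12k_s(x,y)\le\tilde k_s(x,y)\le2k_s(x,y)\qquad(0<s\le T). \tag{15}$$

Let $\mathcal W$ consist of the $2d$ vectors of length $D^{-1/2}$ along the coordinate axes. For $|x|\le\sqrt D$, $y\in O$ and $0<s\le T$, some $w\in\mathcal W$ satisfies $w\cdot(y-\alpha_sx)\ge(\sqrt D-1)/\sqrt d$. For this $w$,
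$$\log\frac{k_s(x+w,y)}{k_s(x,y)}=\frac{\alpha_s\,w\cdot(y-\alpha_sx)-\alpha_s^2/(2D)}{\sigma_s^2}\ge2c_1\sqrt D,$$
where $c_1>0$ depends only on $d$ and $T$. If $x$ and all the points $x+w$ are regular, (15) yields
$$\tilde k_s(x,y)\le4e^{-2c_1\sqrt D}\sum_{w\in\mathcal W}\tilde k_s(x+w,y)\qquad(y\in O,\ 0<s\le T). \tag{16}$$

**Step 3: the exit probability.** Let $\zeta$ be the minimum of $T$ and the exit time from $\Omega$. Put
$$\Phi_n(x)=\mathbb E^{Q_x}\Big[1-e^{-n\int_0^\zeta\mathbf 1_O(Y_s)ds}\Big]\in[0,1].$$
By Step 1, $Q_x(\mathcal S^c)\le\lim_n\Phi_n(x)$ for $x\in B_D$. The expression in brackets equals
$$\int_0^\zeta n\mathbf 1_O(Y_s)\,e^{-n\int_s^\zeta\mathbf 1_O(Y_{s'})ds'}\,ds .$$
The Markov property at time $s$ and Lemma 2 therefore give
$$e^{v(x)}\Phi_n(x)=\int_0^T\!\!\int_O\tilde k_s(x,y)\,\psi_n(y,s)\,dy\,ds .$$
Here $\psi_n(y,s)$ is $n\,h(y,T-s)$ times the expectation of $e^{-n\int_s^\zeta\mathbf 1_O}$ for (1) started from $y$ at time $s$. It is nonnegative and does not depend on $x$.

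Integrate (16) against $\psi_n$, use $\Phi_n(x+w)\le1$, and let $n\to\infty$. For every $x$ as in (16), we obtain
$$Q_x(\mathcal S^c)\le4e^{-2c_1\sqrt D}\sum_{w\in\mathcal W}e^{v(x+w)-v(x)}. \tag{17}$$

**Step 4: use of the regularizer.** For $w\in\mathcal W$,
$$|v(x+w)-v(x)|^2\le\frac1D\int_0^1|\nabla v(x+\theta w)|^2d\theta .$$
When $|x|\le\sqrt D$, we also have $\gamma(x)\le e^{3/2}\gamma(x+\theta w)$. By (4) and Chebyshev's inequality,
$$\gamma\big\{|x|\le\sqrt D:\ v(x+w)-v(x)>c_1\sqrt D\big\}\le C\,\ell_{\rm reg}(u)/D^2 .$$
By (10) and Markov's inequality, the set where $x$ or some $x+w$ is not regular has $\gamma$-measure at most $CD^{-2p}$. Finally, $\gamma\{|x|>\sqrt D\}\le Ce^{-cD}$.

Let $\mathcal G$ be the complement of all these sets. By (17),
$$\gamma(\mathcal G^c)\le C\,\frac{1+\ell_{\rm reg}(u)}{D^2},\qquad Q_x(\mathcal S^c)\le8d\,e^{-c_1\sqrt D}\quad(x\in\mathcal G).$$

**Step 5: paths that stay inside.** By Lemma 2, $Q_x(\cdot\,|\,\mathcal S)$ has density $f/\mathbb E^{P_x}f$ with respect to $P_x$, where $f=e^{R_T}\mathbf 1_{\mathcal S}$. Its TV distance from $P_x$ is at most
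$$\tfrac12\big|\mathbb E^{P_x}f-1\big|+\tfrac12\mathbb E^{P_x}|f-1|\le\mathbb E^{P_x}|f-1| .$$
Hence, for $x\in\mathcal G$,
$$\operatorname{TV}(Q_x,P_x)\le Q_x(\mathcal S^c)+P_x(\mathcal S^c)+\mathbb E^{P_x}\big[e^{\int_0^TV(Y_s,s)ds}-1\big].$$
Integrating against $\gamma$, and using (6) and (12), gives
$$\operatorname{Err}(u)\le\gamma(\mathcal G^c)+8d\,e^{-c_1\sqrt D}+Ce^{-cD^2}+CD^{-4}\le C\,\frac{1+\ell_{\rm reg}(u)}{D^2}.\qquad∎$$

*Proof of Corollary 1.* Let $p\ge1+d/2$, $L_{p,\nu}(u_n)\to0$ and $\ell_{\rm reg}(u_n)\le K$. For each fixed $D$, the hypothesis of Theorem 2 holds for all large $n$. Hence $\limsup_n\operatorname{Err}(u_n)\le C(1+K)/D^2$, and we let $D\to\infty$. The converse is Proposition 2. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Let $u$ satisfy the constraints defining $\omega_{K,H}(\varepsilon)$, and let $D\ge1$. Assumption 2 gives
$$\int_0^T\!\!\int_{B_{3D}}r^2\,dx\,dt\le\varepsilon e^{CD^2}.$$
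For $d\le2$, apply Hölder's inequality, which does not involve $H$. For $d\ge3$, use $|r|^{1+d/2}\le(10HD^2)^{d/2-1}r^2$ on $B_{3D}$. In both cases,
$$\|r\|_{L^{1+d/2}(B_{3D}\times[0,T])}\le\varepsilon^{c}e^{CD^2}.$$
Take $D^2=c_2\log(1/\varepsilon)$ with $c_2$ small. For small $\varepsilon$, the right side is at most $D^{-4}$, and Theorem 2 gives the upper bound.

If the density of $\nu$ has a polynomial lower bound, then $e^{CD^2}$ is replaced by $CD^{C}$. We may then take $D$ to be a small power of $1/\varepsilon$, which proves Remark 3.

**Lower bound.** For large $D$, the functions of Proposition 1 satisfy
$$|r|\le2H_0(1+|x|^2),\qquad L_{2,\nu}(u)\le CD^4e^{-c(D-1)^2}.$$
Take $D^2=C_2\log(1/\varepsilon)$ with $C_2$ large, so that $L_{2,\nu}(u)\le\varepsilon$. Take $\phi=c_3\big(K-\ell_{\rm reg}(u^*)\big)/D^2$ with $c_3$ small. For small $\varepsilon$, Proposition 1 gives
$$\ell_{\rm reg}(u)\le K,\qquad \operatorname{Err}(u)\ge\frac\phi2\ge\frac c{\log(1/\varepsilon)}.$$
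When $K=\infty$, take instead $\phi=1-1/D$ and let $D\to\infty$. ∎

## Appendix B: Limitations

The results concern population losses and the continuous-time sampler, with a collocation measure that does not depend on the trial function. They do not address finite samples, time discretization or adaptive collocation. The dependence of the constants on $d$, $T$ and $\pi$ is not optimized. The lower bounds are worst-case statements over trial functions: they limit what the losses can guarantee, and do not assert that training produces these functions. Finally, Assumption 1 covers finite Gaussian mixtures with a common covariance, but not the Rings, Funnel and Double-well benchmarks of Shi et al.
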